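# SMALL-GAIN STABILITY OF THE CONTINUOUS OUTPUT ERROR METHOD AND ITS DEPENDENCE ON THE CHOICE OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the continuous gradient method which adjusts a running model by means of its output error and its sensitivity equations. The method is the identification form of the MIT rule, and is known for recurrent networks as real-time recurrent learning. Bekey and McGhee [1, Section 2.5] asked for a general theorem that a sufficiently small gain makes it locally stable. Such theorems have since been proved under persistent excitation. We remove that hypothesis, in the favorable setting where there is no noise and the model can match the plant exactly. The answer then depends on which quantities are taken as parameters.

The first part of the paper proves the requested theorem when the parameters are the coefficients of the differential equation. For a stable linear plant, one range of gains gives local stability and a vanishing output error for *every* input of a given maximum amplitude. The proof also covers a class of nonlinear plants. A first-order linear model, which has two parameters, is stable in the same sense in every system of coordinates.

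The second part shows that the theorem is generically false for linear models with three or more coefficients, all adjustable. The simplest counterexample is

$$G(s)=\frac{\kappa\,\omega_0^2}{s^2+2\zeta\omega_0s+\omega_0^2},\tag{1}$$

with steepest descent in the gain $\kappa$, damping ratio $\zeta$ and natural frequency $\omega_0$. Take any stable plant of this form with nonzero gain, any $\omega>0$, and any $h>0$, however small. Apply the single modulated sinusoid

$$x(t)=e^{h\cos\tau}\cos(\omega t+h\sin\tau),\qquad \tau=(1+t)^{2/3}.\tag{2}$$

For every sufficiently small adjustment gain, models which start arbitrarily near the plant are carried a fixed distance away from it. Their damping falls below any prescribed positive level if that gain is small enough. The same model is stable under every bounded input, at small gain, when its three coefficients are adjusted instead.

We obtain the velocity of this drift in closed form. It yields instability of the pole-zero and pole-residue forms of every order $n\ge2$, at almost every stable plant with real poles and zeros (real poles, in the second form). Proofs of the three theorems are given in the appendices.

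## 2. CONTINUOUS PARAMETER OPTIMIZATION

### 2.1 The Model and the Adjustment Law

We consider systems which can be written as

$$\dot z=F(z,t;\theta)=A_0z+f(y,t;\theta),\qquad y=Cz,\tag{3}$$

where $f$ is affine in the coefficient vector $\theta\in\mathbb R^m$. The input enters through the dependence on $t$. The plant is Eq. (3) with $\theta=\theta^*$, and its variables carry the subscript $d$. Put

$$e=y-y_d,\qquad \Delta=z-z_d,\qquad \delta=\theta-\theta^*.$$

A prime denotes transposition.

The model may be implemented with other parameters $p$ and another state $v$. We require that $p\mapsto\theta$ be a smooth change of coordinates and that $z=T(p)v$, with $T$ smooth and invertible. Formal differentiation of the implemented equations gives the sensitivity equations for a matrix $v_p$, and an output sensitivity $u_p$. The adjustment law is

$$\dot p=-kK(p)u_pe,\tag{4}$$

where $k>0$ and $K$ is smooth, symmetric and positive definite. The method of [1] has $K=I$.

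Let $D\theta$ be the Jacobian of $p\mapsto\theta$, and define

$$U=(Tv_p+T_pv)(D\theta)^{-1},\qquad u=(CU)',\qquad H=D\theta\,K\,D\theta'.$$

When $p$ is constant, formal differentiation commutes with these changes of variable. When $p$ moves, the derivatives of the transforming matrices add terms proportional to $\dot\theta$. Thus

$$\dot z=F+O(|\dot\theta|),\qquad \dot U=F_zU+F_\theta+O(|\dot\theta|),\qquad \dot\theta=-kHue.\tag{5}$$

The remainders are smooth, linear in $\dot\theta$, and linear in $(z,U)$. No other property of the realization will be used.

By the *linear model* we mean

$$G_\theta(s)=\frac{b(s)}{a(s)},\qquad a\text{ monic of degree }n,\quad\deg b\le l<n,\tag{6}$$

with $\theta$ consisting of all $m=n+l+1$ coefficients. Its observer form $\dot z=A(\theta)z+B(\theta)x$ is of the type (3). Every observable realization of order $n$ that is smooth in $p$ is related to this form by a matrix $T(p)$. A solution *starts from rest* if $z$, $z_d$ and $U$ vanish at $t=0$.

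### 2.2 Earlier Stability Results

Averaging gives local exponential stability of slow adaptation under persistent excitation [2,3], including for lattice and other structured models [4]. Massé and Ollivier [5] prove local convergence for general nonlinear models, with decreasing gains and a positive definite averaged Hessian. Lam, Sirignano and Spiliopoulos [6] treat a class of recurrent networks with decreasing gains. Landau's algorithm [7] needs no excitation, but it replaces the sensitivities by a regressor and requires a positive real condition.

The classical mechanisms of parameter drift rely on disturbances or unmodeled dynamics [8,9]. Neither is present here.

Several ingredients below are borrowed:

- The variable $\Delta-U\delta$ is standard in adaptive observer theory [10].
- The special behavior of the output error along straight lines in coefficient space underlies the weak quasi-convexity proved by Hardt, Ma and Recht [11] for the batch criterion.
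- Hessian metrics and scalar rescalings of them are used in [12,13].
- Net displacement under a slow cyclic constraint is familiar from redundant manipulators [14] and from geometric phases in dissipative systems [15].

To our knowledge, neither the stability of Eq. (4) for all bounded inputs nor its failure under exact matching has been established before.

### 2.3 A Differential Form Associated with the Method

Let $g=H^{-1}$, regarded as a metric on coefficient space. Both halves of the paper turn on the form

$$\alpha=\delta'g\,d\theta=X'K^{-1}dp,\qquad X=(D\theta)^{-1}\delta.\tag{7}$$

It annihilates the displacements orthogonal to the straight line from $\theta^*$ to $\theta$. Along a solution,

$$\alpha(\dot\theta)=-k\,(u'\delta)'e.\tag{8}$$

## 3. STABILITY WITHOUT EXCITATION

### 3.1 An Existence Theorem

We make two assumptions about the desired response.

**(A1)** The state $z_d$ is bounded. The functions $f,f_\theta,f_y,f_{y\theta},f_{yy}$ are measurable in $t$ and are bounded, uniformly in $t$, in a fixed neighborhood of $(y_d(t),\theta^*)$.

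**(A2)** The linear equation with matrix $F_z(z_d(t),t;\theta^*)$ is uniformly exponentially stable.

For a stable linear plant these hold with the same constants for all inputs and initial states subject to given bounds. The assumption on the parameters is the existence of an integrating factor.

**(I)** Near $\theta^*$ there is a $C^1$ function $V$ with $V(\theta^*)=0$ and $dV=\lambda\alpha$, where $\lambda$ is continuous and $\lambda(\theta^*)=1$.

Theorem 1 of Appendix A states that under these assumptions the method is locally stable for all small $k$, and that $e\to0$. The parameters themselves converge locally if excitation recurs on infinitely many intervals of fixed length, however far apart. Theorem 2 shows that (I) can be dropped for the linear model with $m=2$.

### 3.2 Parameters to Which the Theorem Applies

If $p=\theta$ and $K$ is constant, (I) holds with $V=\frac12\delta'K^{-1}\delta$. Any realization can therefore be stabilized by choosing

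$$K(p)=(D\theta)^{-1}K_0(D\theta')^{-1}$$

with $K_0$ constant.

Suppose next that the components of $\theta$ are affine functions of $p$ divided by a common affine denominator $\ell(p)$. Differentiation along the ray from $p^*$ gives

$$X=\frac{\ell(p)}{\ell(p^*)}(p-p^*),$$

so (I) again holds for constant $K$.

This covers the coefficients of the pendulum of [1], with a forcing term if desired:

$$c_2\ddot y+c_1\dot y+\sin y=x.$$

Indeed, with $\theta=(c_1/c_2,\,1/c_2)$ and $y=z_1$, this equation becomes $\dot z_1=z_2-\theta_1y$, $\dot z_2=\theta_2(x-\sin y)$.

## 4. DRIFT UNDER A MODULATED SINUSOID

### 4.1 The Line of Exact Fits

Consider the linear model with $m\ge3$, and let $a^*$ and $b^*$ be coprime. Then

$$G_\theta-G_{\theta^*}=\frac{N}{aa^*},\qquad N=ba^*-b^*a.\tag{9}$$

The map $\delta\mapsto N$ is linear. It is injective by coprimeness, and hence is an isomorphism onto the polynomials of degree at most $m-1$. We identify vectors in coefficient space with these polynomials.

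Let $J=\lfloor(m-1)/2\rfloor$, and choose distinct positive frequencies $\omega=\omega_1,\dots,\omega_J$. The input will be

$$x=e^{h\cos\tau}\cos(\omega t+h\sin\tau)+\sum_{j=2}^J\cos\omega_jt+(m-1-2J),\tag{10}$$

where $h>0$ and the modulation rate $\nu=\dot\tau$ is eventually small. The last term is 1 for even $m$ and 0 for odd $m$. Define

$$Q=s^{m-1-2J}\prod_{j=2}^J(s^2+\omega_j^2),\qquad P=(s^2+\omega^2)Q.\tag{11}$$

In the absence of modulation, the models which reproduce the steady output of the plant form the line $N=\rho P$. We denote its points by $\theta(\rho)$ and put

$$\Omega(\rho)=(\alpha\wedge d\alpha)_{\theta(\rho)}(Q,\,sQ,\,s^2Q).\tag{12}$$

This quantity vanishes near $\rho=0$ when (I) holds with smooth $V$ and $\lambda$. In general $\Omega=\Omega_2\rho^2+O(\rho^3)$.

### 4.2 The Velocity of the Drift

Modulation makes the line of exact fits sweep out a narrow cone. The parameters follow the line with a very small output error, so by Eq. (8) they move almost in the kernel of $\alpha$. If $\Omega\ne0$, each circuit of the cone displaces them along the line. To leading order, their mean velocity is

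$$\dot\rho\simeq-\frac{2h^2\omega\,\nu^3}{g(P,P)^2}\,\Omega(\rho).\tag{13}$$

The exact statement is Eq. (32). The leading term does not contain $k$, and its sign reverses with $\nu$. The error in $\dot\rho/\rho$ is of order $\nu^4/k$. A modulation with

$$\int|\nu|^3dt=\infty,\qquad\int\nu^4dt<\infty$$

therefore defeats all small gains at once.

Theorem 3 of Appendix B makes this precise. Consider a segment of the line which begins at $\theta^*$, consists of stable models, lies in the domain of the parameters, and has $\Omega\ne0$ except at $\theta^*$. For one fixed input and every small $k$, solutions which start from rest arbitrarily near $\theta^*$ travel to the other end. In particular, **$\Omega_2\neq0$ implies instability for every sufficiently small gain.**

The theorem also treats constant $\nu$. The first term of Eq. (10) is then

$$\sum_{j\ge0}\frac{h^j}{j!}\cos(\omega+j\nu)t,$$

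which is persistently exciting of every order. For any fixed small gain, no neighborhood of the plant is safe for all small $\nu$.

Finally, for solutions starting from rest, multiplying $x$ by a constant is equivalent to multiplying $k$ by its square. Every gain, large or small, is thus defeated by a sufficiently weak input of the form (10).

### 4.3 Generic Parameters

Let $K$ be constant, and use the inner product $\langle\cdot,\cdot\rangle$ defined by $K^{-1}$. Put $\Gamma=(D\theta)^{-1}D^2\theta$, evaluated at $p^*$. With $\tilde p=p-p^*$,

$$X=\tilde p-\tfrac12\Gamma(\tilde p,\tilde p)+O(|\tilde p|^3).$$

Let $v_0,v_1,v_2$ be an orthonormal basis, in $p$ coordinates, for the span of $Q,sQ,s^2Q$, with $v_0$ along $P$. Then $\Omega_2$ is a nonzero multiple of

$$\langle\Gamma(v_0,v_1),v_2\rangle-\langle\Gamma(v_0,v_2),v_1\rangle.\tag{14}$$

This is a nontrivial linear function of $\Gamma$. For a given first derivative $D\theta(p^*)$, the method is therefore unstable unless the second derivatives lie on a particular hyperplane. For every $m\ge3$, an arbitrarily small quadratic change of parameters destroys the stability proved in Section 3.

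### 4.4 An Example with Three Parameters

For $G=b/(s^2+a_1s+a_0)$ we have $Q=1$, and the line of exact fits is

$$b=\eta b^*,\quad a_1=\eta a_1^*,\quad a_0=\omega^2+\eta(a_0^*-\omega^2),\qquad\rho=(\eta-1)b^*.\tag{15}$$

Take the parameters of Eq. (1), with $K=I$, and write $\chi=\omega_0^*/\omega_0$. Solving $D\theta\,X=\delta$ gives

$$\alpha=(\kappa-\kappa^*)\chi^2\,d\kappa+\left[\tfrac12\zeta(1+\chi^2)-\zeta^*\chi\right]d\zeta+\tfrac12\omega_0(1-\chi^2)\,d\omega_0,$$

and hence

$$\alpha\wedge d\alpha=-\frac{\omega_0^{*2}}{\omega_0^4}(\kappa-\kappa^*)(\zeta\omega_0-\zeta^*\omega_0^*)\,d\kappa\wedge d\zeta\wedge d\omega_0.$$

If $N=n_0+n_1s+n_2s^2$, then

$$dn_0\wedge dn_1\wedge dn_2=-4b^{*2}\omega_0^4\,d\kappa\wedge d\zeta\wedge d\omega_0.$$

On the line (15), therefore,

$$\Omega=\frac{(\eta-1)^2\kappa^*\zeta^*\omega^2\omega_0^{*3}}{4b^{*2}\omega_0^{10}}.\tag{16}$$

For $0<\eta<1$ the model is stable and $\rho\Omega<0$. Theorem 3 applies with $\nu>0$ to every segment $\eta_1\le\eta\le1$ with $\eta_1>0$. Since $\zeta\to0$ as $\eta\to0$, this proves the assertions made about Eq. (2).

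### 4.5 Cascade and Parallel Forms

Let $n\ge2$ and $K=I$, and consider the parametrizations

$$G=\kappa\,\frac{\prod_{j=1}^l(s+d_j)}{\prod_{i=1}^n(s+q_i)}\qquad\text{and}\qquad G=\sum_{i=1}^n\frac{R_i}{s+q_i},\tag{17}$$

with real parameters. In both cases $\Omega_2$ is a rational function of the plant parameters and the numbers $\omega_j^2$. We show that it is not identically zero. It follows that **both forms are unstable at almost every stable plant, for almost every choice of frequencies.**

Since the question is algebraic, we may evaluate $\Omega_2$ at unstable plants and at nonpositive $\omega_j^2$.

*Cascade form.* Choose the $m-3$ numbers $d_1^*,\dots,d_l^*,q_3^*,\dots,q_n^*$ to be distinct and to form a set symmetric about zero. The product of the corresponding linear factors is then a polynomial $Q$ of the form (11).

By Eq. (9), $Q$ divides $N$ exactly when the model shares these poles and zeros with the plant. This set of models is affine in $\theta$, so $X$ is tangent to it. On it, $\alpha$ and $N/Q$ are those of the reduced model $\kappa/[(s+q_1)(s+q_2)]$.

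For the reduced model,

$$\alpha=(\kappa-\kappa^*)\,d\kappa+\frac{a^*(-q_1)\,dq_1-a^*(-q_2)\,dq_2}{q_1-q_2},$$

$$\alpha\wedge d\alpha=\frac{(\kappa-\kappa^*)(a_1-a_1^*)}{q_2-q_1}\,d\kappa\wedge dq_1\wedge dq_2.\tag{18}$$

On the line (15) the numerator is $(\eta-1)^2\kappa^*a_1^*$. Hence $\Omega_2\not\equiv0$.

*Parallel form.* Choose $q_3^*,\dots,q_n^*$ distinct and symmetric about zero. Then $Q=s\prod_{i\ge3}(s+q_i^*)^2$ is of the form (11). The product of squares divides $N$ exactly when sections $3,\dots,n$ agree with those of the plant. As before, the question reduces to $n=2$, with $Q=s$.

For $n=2$, evaluate at $q_2^*=0$ and $\omega=0$. The set where $s$ divides $N$ is $q_2=0$, and it has affine coordinates $(R_1+R_2,\,R_2q_1,\,q_1)$. With tildes denoting deviations from the plant,

$$\alpha=\tfrac12\,d|\tilde p|^2-\frac{\tilde R_2\tilde q_1}{q_1}(dR_2-dR_1),$$

$$\alpha\wedge d\alpha=-\frac{\tilde q_1^2-\tilde R_1\tilde R_2-\tilde R_2^2}{q_1^*}\,dR_1\wedge dR_2\wedge dq_1+O(|\tilde p|^3).\tag{19}$$

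On the line $N=\rho s^3$ we have $\tilde R_2=0$ and $\tilde q_1=\rho q_1^*/R_1^*+O(\rho^2)$. Hence again $\Omega_2\not\equiv0$.

## 5. CONCLUSIONS

The small-gain theorem sought in [1] holds without excitation for the systems (3), under (A1) and (A2), when their coefficients are adjusted directly. For the linear model it holds in all coordinates when $m=2$, and it fails in generic coordinates for every $m\ge3$. The failure needs no noise and no modeling error, and reducing the gain does not remove it. The gain matrix of Section 3.2 removes it in any realization.

The drift is slow, and we do not claim that it explains the difficulties observed in the analog experiments of [1]. We have also not classified the exceptional parametrizations with $m\geq3$ for which (I) fails while $\Omega$ vanishes identically for all frequencies.

## APPENDIX A

### Sufficient Conditions for Local Stability at Small Gain

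Throughout the appendices, $c$ and $M$ denote positive constants which may change from line to line. In this appendix $\|\cdot\|$ is the $L^2$ norm on the time interval under consideration.

**Theorem 1.** *Assume (A1), (A2) and (I), and fix a bound on $|U(0)|$. There are $k_0,\varepsilon_0,M>0$, depending on the input only through the constants in (A1) and (A2), with the following property. If $0<k\le k_0$ and $\varepsilon=|\delta(0)|+|\Delta(0)|\le\varepsilon_0$, then the solution exists for all $t\ge0$, and*

$$\sup_t(|\delta|+|\Delta|)\le M\varepsilon,\qquad k\int_0^\infty|e|^2dt\le M\varepsilon^2,\qquad e(t)\to0.$$

*Suppose also that $\int_{t_j}^{t_j+T_0}u_du_d'\,dt\ge c_0I$ for some $c_0,T_0>0$ and some sequence $t_j\to\infty$. Then $\delta\to0$ when $\varepsilon$ is sufficiently small.*

**Proof.** Consider the maximal interval on which $|\delta|+|\Delta|\le\varepsilon_1$ and $|U|\le M_1$. There $|\dot\theta|=O(k|e|)$, and $F_z$ differs by $O(\varepsilon_1)$ from the matrix in (A2). For small $\varepsilon_1$ its transition matrix is thus bounded by $Me^{-c(t-s)}$. If $M_1$ is first chosen large, and then $k_0$ and $\varepsilon_1$ small, Eq. (5) gives $|U|<M_1$.

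Since $f$ is affine in $\theta$,

$$\begin{aligned}f(y;\theta)-f(y_d;\theta^*)&=f_\theta(y)\delta+f(y;\theta^*)-f(y_d;\theta^*)\\&=f_\theta(y)\delta+f_y(y;\theta)e+O\big((|\delta|+|e|)|e|\big).\end{aligned}$$

The term $f_\theta\delta$ cancels in the equation for $w=\Delta-U\delta$, leaving

$$\dot w=F_zw+O\big((\varepsilon_1+k)|e|\big).\tag{20}$$

Every forcing term contains the output error, and this is why no excitation is needed. By Young's inequality,

$$\|w\|\le M\varepsilon+M(\varepsilon_1+k)\|e\|,\tag{21}$$

and the same bound holds in the supremum norm.

Integration of (I) along rays shows that $V$ is comparable to $|\delta|^2$. We may assume $\frac12\le\lambda\le2$. Since $u'\delta=e-Cw$, Eq. (8) gives

$$\dot V=-k\lambda(e-Cw)'e\le-\tfrac k4|e|^2+k|Cw|^2.$$

For small $\varepsilon_1+k$, Eq. (21) now yields

$$V(t)+\tfrac k8\|e\|^2\le M\varepsilon^2.\tag{22}$$

Thus $|\delta|\le M\varepsilon$. The supremum form of Eq. (21), with $\Delta=w+U\delta$ and $e=C\Delta$, gives $|\Delta|\le M\varepsilon$. For small $\varepsilon_0$ the interval is therefore infinite. Since $e\in L^2$ and $\dot e$ is bounded, $e\to0$.

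For the last assertion, observe that $w$, $\dot\delta$ and $u'\delta$ all tend to zero. The sensitivity equation also gives $\limsup|u-u_d|\le M\varepsilon$. Hence

$$c_0|\delta(t_j)|^2\le MT_0\varepsilon^2|\delta(t_j)|^2+o(1),$$

so $\delta(t_j)\to0$ for small $\varepsilon$. Since $\dot V$ is integrable, $V$ has a limit, and that limit must be zero. ∎

**Theorem 2.** *For the model $b/(s+a)$ with $a^*>0$, Theorem 1 holds without assumption (I).*

**Proof.** Let $\Sigma$ be the sector $|\delta_a|\le c\,\delta_b$, where $c$ is small. Let $\psi(\delta)$ be Lipschitz and positively homogeneous of degree one. Choose it equal to $\delta_b$ on $\Sigma$, between $0$ and $\delta_b$ on the sector $|\delta_a|\le2c\,\delta_b$, and zero elsewhere.

We first construct a function $V$ which satisfies (I) outside $\Sigma$. In polar coordinates $\delta=\rho\,n(\varphi)$, the curves $\alpha=0$ obey

$$\frac{d\rho}{d\varphi}=-\rho\,\frac{g(n,n_\varphi)}{g(n,n)}.$$

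This equation is smooth at $\rho=0$, and its linearization conserves $\rho^2g_*(n,n)$, where $g_*=g(\theta^*)$. On any bounded interval of $\varphi$ it therefore has a smooth first integral

$$V_1=\tfrac12\rho^2g_*(n,n)+O(\rho^3),\qquad dV_1=(1+O(\rho))\,\alpha.$$

Take an interval which goes once around the origin and covers $\Sigma$ twice. The two determinations on $\Sigma$ differ by $\rho^3$ times a smooth function of $(\rho,\varphi)$. Joining them with a cutoff in $\varphi$ gives a $C^1$ function $V$, comparable to $|\delta|^2$, with

$$H\nabla V=\lambda\delta+\mathcal R,\qquad\lambda=1+O(|\delta|),\qquad|\mathcal R|\le M|\delta|\psi.$$

The only new term in $\dot V$ is $-k\,e\,u'\mathcal R$. To estimate it, put $\bar\delta=\sup|\delta|$. The sensitivity equations are

$$\dot u_a=-au_a-y+O(|\dot\theta|),\qquad\dot u_b=-au_b+x+O(|\dot\theta|).$$

The function $\tilde y=y-bu_b$ satisfies $\dot{\tilde y}=-a\tilde y+O(|\dot\theta|)$, so $\|\tilde y\|\le M(1+k\|e\|)$. Where $\psi\ne0$,

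$$\psi u_b=\frac{\psi}{\delta_b}\,u'\delta-\frac{\delta_a}{\delta_b}\,\psi u_a.\tag{23}$$

Consequently, almost everywhere,

$$\frac d{dt}(\psi u_a)=-\big(a+O(c)\big)\psi u_a+O\big(|u'\delta|+\bar\delta|\tilde y|+|\dot\theta|\big).$$

This equation is exponentially stable for small $c$. Together with Eqs. (21) and (23), it gives

$$\|\psi u\|\le M(\bar\delta+\varepsilon+\|e\|).$$

For small $\varepsilon_1$, the integral of the new term is thus at most $\frac k{16}\|e\|^2+Mk(\varepsilon^2+\bar\delta^4)$. In place of Eq. (22) we obtain

$$V(t)+\tfrac k{16}\|e\|^2\le M(\varepsilon^2+\bar\delta^4).$$

Since $\bar\delta\le\varepsilon_1$, it follows that $\bar\delta\le M\varepsilon$. The rest of the proof is unchanged. ∎

## APPENDIX B

### Instability for All Sufficiently Small Gains

**Theorem 3.** *Consider the linear model with $m\ge3$ and $a^*,b^*$ coprime, driven by the input (10). Let $\rho_1\ne0$. Assume that on the segment $\theta(\rho)$, $0\le\rho/\rho_1\le1$, the polynomial $a$ is Hurwitz and $\Omega(\rho)\ne0$ for $\rho\neq0$. Assume that the coordinates $p$ and the matrices $T,K$ are defined, as in Section 2.1, on a neighborhood of this segment. Give $\nu$ the sign opposite to that of $\rho\Omega(\rho)$.*

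*There is $k_0>0$ such that the following hold for every $k\in(0,k_0]$ and every neighborhood $\mathcal N$ of $\theta(\rho_1)$. All solutions start from rest.*

*(a) Let $\tau=\pm(1+t)^\gamma$, with $\frac23\le\gamma<\frac34$. There is an open set of initial values $\theta(0)$, having $\theta^*$ in its closure, whose solutions enter $\mathcal N$.*

*(b) Let $\tau=\nu t$. Every neighborhood of $\theta^*$ contains an initial value whose solution enters $\mathcal N$ whenever $|\nu|\neq0$ is sufficiently small.*

**Proof.** We take $\rho_1>0$; the other case requires only absolute values in the estimates. In both (a) and (b), $|\nu|$ is nonincreasing and $|\dot\nu|\le|\nu|^3$. Unless otherwise stated, constants are independent of $k$, $\nu$ and $\rho$.

*Step 1. Departure from the steady state.* Write $x=\sum_j\operatorname{Re}\chi_j$, where

$$\chi_1=\exp(i\omega t+he^{i\tau}),\qquad\chi_j=e^{i\omega_jt}\quad(2\le j\le J),$$

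and include $\chi_0=1$ if $m$ is even. Then $\dot\chi_j=s_j\chi_j$. All $s_j$ are constant except

$$s_1=i\omega+ih\nu e^{i\tau},\qquad\dot s_1=O(\nu^2).$$

The monic polynomial whose roots are the $s_j$ and their conjugates is $(s-s_1)(s-\bar s_1)Q=P+\xi_0$, where

$$\xi_0=2h\nu(\omega\cos\tau+s\sin\tau)Q+h^2\nu^2Q.\tag{24}$$

Let $\rho$ now denote the coefficient of $s^{m-1}$ in $N$, and write

$$N=\rho(P+\xi),\qquad\xi=\xi_0+\xi_1,\qquad\deg\xi\le m-2.$$

Put $Z_j(\theta)=(s_jI-A(\theta))^{-1}B(\theta)$, and define

$$\tilde z=z-\sum_j\operatorname{Re}(Z_j\chi_j),\qquad\tilde U=U-\sum_j\operatorname{Re}(\partial_\theta Z_j\,\chi_j),\qquad E=\frac{\tilde z-\tilde z_d}{\rho}.$$

Here $\tilde z_d$, and later $\tilde U_d$, are the corresponding quantities for the plant.

We work on a time interval on which $0<\rho\le\rho_1$ and $\nu,\xi_1,\tilde z_d,E,\tilde U$ are smaller than a suitable constant. Step 2 will show that this smallness persists. On the interval, $\theta$ is near the segment and $|\delta|=O(\rho)$.

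Differentiate, using Eq. (5) and $\partial_sZ_j(\theta)-\partial_sZ_j(\theta^*)=O(\rho)$. This gives

$$\begin{aligned}\dot{\tilde z}_d&=A(\theta^*)\tilde z_d+O(\nu^2),\\ \dot E&=A(\theta)E+O(|\tilde z_d|+|\dot\theta|/\rho+\nu^2),\\ \dot{\tilde U}&=A(\theta)\tilde U+O(|\tilde z_d|+|E|+|\dot\theta|+\nu^2).\end{aligned}$$

The system is triangular, with Hurwitz diagonal blocks. Use Lyapunov norms depending smoothly on $\theta$, and let $Y$ be a suitably weighted sum of the norms of $\tilde z_d$, $E$ and $\tilde U$. Then

$$\dot Y\le-cY+M(|\dot\theta|/\rho+\nu^2).\tag{25}$$

Derivatives of norms are understood as upper right derivatives.

*Step 2. Tracking of the line.* Let $\bar r\in\mathbb R^{m-1}$ consist of the real and imaginary parts of

$$\frac{N(s_j)}{a(s_j)a^*(s_j)},$$

with only the real part for $j=0$. Put $r=\bar r/\rho$ and $L=\partial\bar r/\partial\theta$. Polynomial interpolation shows that $|r|$ is comparable to $|\xi_1|$. It also shows that $L$ has full rank on the segment, and hence near it.

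The derivative of $N/(aa^*)$ in the direction $\delta$ is $N/a^2$. Therefore $L\delta=O(\rho|r|)$.

Let $\phi$ consist of the corresponding entries $\operatorname{Re}\chi_j$ and $-\operatorname{Im}\chi_j$. Then

$$e=\rho(\phi'r+CE),\qquad u=L'\phi+(C\tilde U)',$$

so that

$$|e|+|u'\delta|\le M\rho(|r|+Y),\qquad|\dot\theta|\le Mk\rho(|r|+Y).\tag{26}$$

The matrix $\Pi=LHL'$ is uniformly positive definite, and $\dot\Pi=O(k|r|+kY+\nu^2)$. Since $\partial\bar r/\partial s_1=O(\rho)$,

$$\dot r=-k\Pi\phi\phi'r+O(k|r|^2+kY+\nu^2).$$

The matrix $\phi\phi'$ is the sum of a diagonal matrix $\Phi\ge cI$ and oscillatory terms. The latter are combinations of $\chi_i\chi_j$, with $i,j$ not both zero, and of $\chi_i\bar\chi_j$, with $i\ne j$. Their logarithmic derivatives are bounded away from zero and vary at the rate $O(\nu^2)$. Integration by parts gives a bounded symmetric matrix $\Psi$ with

$$\phi\phi'=\Phi+\dot\Psi+O(\nu^2).$$

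Define $R^2=r'(\Pi^{-1}+2k\Psi)r$. For small $k$, $R$ is comparable to $|r|$, and

$$\frac d{dt}R^2\le-2k\,r'\Phi r+M|r|\,(k^2|r|+k|r|^2+kY+\nu^2).$$

Together with Eqs. (25) and (26), this gives

$$\dot R\le-ckR+M(kY+\nu^2),\qquad\dot Y\le-cY+M(kR+\nu^2).$$

Put $\Lambda=R+c_1Y$, with a small fixed $c_1>0$. For small $k$,

$$\dot\Lambda\le-ck\Lambda+M\nu^2.$$

It follows that there is $\varepsilon_1>0$, independent of $k$, with the following property. Suppose that at some time $t_0$

$$0<\rho<\rho_1,\qquad\Lambda<\varepsilon_1,\qquad\nu^2<\varepsilon_1k.\tag{27}$$

Then, until $\rho$ reaches $\rho_1$,

$$\Lambda\le M\mu^2,\qquad\mu^2=\varepsilon_1e^{-ck(t-t_0)}+\nu^2/k.\tag{28}$$

Here we have used $|d\nu^2/dt|\le2\nu^4\le2\varepsilon_1k\nu^2$. For small $\varepsilon_1$, Eq. (28) preserves the smallness assumed in Step 1.

Equations (8), (24), (26) and (28) now give

$$\begin{gathered}\xi_0=O(\mu),\qquad\xi_1=O(\mu^2),\qquad\alpha(\dot\theta)=O(k\rho^2\mu^4),\\ |\dot\rho|/\rho+|\dot\xi|+|\dot\xi_0|=O(k\mu^2).\end{gathered}\tag{29}$$

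In particular, $\rho$ cannot vanish in finite time.

*Step 3. Motion along the line.* In the coordinates $(\rho,\xi)$,

$$\vartheta:=\frac{\alpha}{\rho^2g(P+\xi,P+\xi)}=\frac{d\rho}\rho+W\,d\xi,\qquad Wv=\frac{g(P+\xi,v)}{g(P+\xi,P+\xi)}.$$

The linear form $W$ is smooth up to $\rho=0$. Expand it as

$$Wv=W_0v+W_1(\xi,v)+O(|\xi|^2|v|),$$

and define a bilinear form, depending on $\rho$, by

$$\beta(v_1,v_2)=W_1(v_1,v_2)+(\rho\,\partial_\rho W_0\,v_1)(W_0v_2).$$

By Eq. (29), $\dot\rho/\rho=-W\dot\xi+O(k\mu^4)$. Hence

$$\frac d{dt}(\log\rho+W_0\xi)=-\beta(\xi,\dot\xi)+O(k\mu^4).$$

Let $\beta_s$ and $\beta_a$ be the symmetric and antisymmetric parts of $\beta$. Again by Eq. (29),

$$\begin{aligned}\beta_s(\xi,\dot\xi)&=\tfrac12\tfrac d{dt}\beta_s(\xi,\xi)+O(k\mu^4),\\ \beta_a(\xi,\dot\xi)&=\beta_a(\xi_0,\dot\xi_0)+\tfrac d{dt}\beta_a(\xi_0,\xi_1)+O(k\mu^4).\end{aligned}$$

Define

$$\Theta=\log\rho+W_0\xi+\tfrac12\beta_s(\xi,\xi)+\beta_a(\xi_0,\xi_1)=\log\rho+O(\mu).\tag{30}$$

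Then $\dot\Theta=-\beta_a(\xi_0,\dot\xi_0)+O(k\mu^4)$. Equation (24) gives

$$\beta_a(\xi_0,\dot\xi_0)=4h^2\omega\nu^3\beta_a(Q,sQ)+O(\nu^4).$$

Direct evaluation at $\xi=0$ shows that

$$2\beta_a(v_1,v_2)=(\vartheta\wedge d\vartheta)(\rho\partial_\rho,v_1,v_2).$$

These three coordinate vectors correspond to the polynomials $\rho P$, $\rho v_1$ and $\rho v_2$. Moreover,

$$\vartheta\wedge d\vartheta=\frac{\alpha\wedge d\alpha}{\rho^4g(P,P)^2}.$$

Since $P=s^2Q+\omega^2Q$, we obtain

$$2\beta_a(Q,sQ)=\frac{\Omega(\rho)}{\rho\,g(P,P)^2}.\tag{31}$$

Therefore

$$\dot\Theta=-\frac{2h^2\omega\nu^3\,\Omega(\rho)}{\rho\,g(P,P)^2}+O(k\mu^4).\tag{32}$$

By the choice of the sign of $\nu$, the leading term is positive. On any interval $\rho_{\min}\le\rho\le\rho_1$ with $\rho_{\min}>0$, it is at least a positive constant times $|\nu|^3$.

*Step 4. Starting from rest.* We show that Eq. (27) can be reached from initial values arbitrarily near $\theta^*$. In this step the input is that of (a), or the input with $\tau\equiv0$.

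Linearize Eq. (5) about the matched solution, and put $w=\Delta-U_d\delta$. The linearized variables satisfy

$$\dot w=A(\theta^*)w+O(|\dot\delta|),\qquad|\dot\delta|\le Mk(|\delta|+|w|),\qquad w(0)=0.$$

In a Lyapunov norm,

$$\frac{d|w|}{dt}\le-c|w|+Mk(|\delta|+|w|).$$

For a large fixed $M_2$ and small $k$, the cone $|w|\le M_2k|\delta|$ is therefore invariant. Inside the cone $|\dot\delta|\le Mk|\delta|$, so a nonzero $\delta$ cannot vanish. For every $t_0$, the nonlinear map $\theta(0)\mapsto\theta(t_0)$ is thus a local diffeomorphism at $\theta^*$.

Choose $\theta(0)$ so that $N(t_0)=\rho(P+\xi_0(t_0))$, where $\rho>0$ is small. Then $r(t_0)=0$. At time $t_0$ we also have

$$\tilde z-\tilde z_d=w+\tilde U_d\delta+O(\rho^2),\qquad\tilde U=\tilde U_d+O(\rho),$$

where $w$ is the linearized variable. These remainders may depend on $k$ and $t_0$. Hence

$$\limsup_{\rho\to0}\Lambda(t_0)\le M\big(k+|\tilde z_d(t_0)|+|\tilde U_d(t_0)|\big).$$

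Both $\tilde z_d$ and $\tilde U_d$ tend to zero as $t\to\infty$. Choose $k_0$ small; then, for a given $k\le k_0$, choose $t_0$ large; finally choose $\rho$ small. This gives Eq. (27). Those inequalities are strict, so they hold on an open set of initial values having $\theta^*$ in its closure.

*Step 5. Escape.* In case (a), $\int\mu^4dt<\infty$ and $\int|\nu|^3dt=\infty$. Suppose that $\rho$ never reaches $\rho_1$. Equation (32) first shows that $\Theta$ is bounded below, so that $\rho\ge\rho_{\min}>0$. It then shows that $\Theta\to+\infty$, contradicting Eq. (30).

In case (b), select $t_0$ and $\theta(0)$ by Step 4 with $\tau\equiv0$. By continuous dependence, Eq. (27) holds for all small $\nu$, with $\rho(t_0)$ bounded away from zero. The error in Eq. (32) is at most $M\nu^4/k$, plus a transient whose integral is bounded independently of $\nu$.

Choose $\rho_{\min}>0$ so small that this transient and the $O(\mu)$ term in Eq. (30) cannot account for a fall from $\rho(t_0)$ to $\rho_{\min}$. For sufficiently small $|\nu|$, the leading term of Eq. (32) exceeds $2M\nu^4/k$ throughout $[\rho_{\min},\rho_1]$. Thus $\rho$ stays above $\rho_{\min}$, and $\Theta$ grows until $\rho=\rho_1$.

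In either case, let $t_1$ be the time of arrival. By Eq. (29),

$$k(t_1-t_0)\ge c\log\big(\rho_1/\rho(t_0)\big).$$

Therefore $\mu(t_1)$ is as small as we please if $\rho(t_0)$ is small enough and, in case (b), $|\nu|$ is small enough. Since $\xi(t_1)=O(\mu(t_1))$, the solution enters $\mathcal N$. ∎

## REFERENCES

1. Bekey, G. A., and McGhee, R. B., "Gradient Methods for the Optimization of Dynamic System Parameters by Hybrid Computation", in *Computing Methods in Optimization Problems*, Academic Press (1964).

2. Kokotović, P., Riedle, B., and Praly, L., "On a Stability Criterion for Continuous Slow Adaptation", *Systems & Control Letters*, Vol. 6, pp. 7–14 (1985).

3. Anderson, B. D. O., et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*, MIT Press (1986).

4. Williamson, G. A., Johnson, C. R., and Anderson, B. D. O., "Locally Robust Identification of Linear Systems Containing Unknown Gain Elements with Application to Adapted IIR Lattice Models", *Automatica*, Vol. 27 (1991).

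5. Massé, P.-Y., and Ollivier, Y., "Convergence of Online Adaptive and Recurrent Optimization Algorithms", arXiv:2005.05645.

6. Lam, S. C.-H., Sirignano, J., and Spiliopoulos, K., "Convergence Analysis of Real-time Recurrent Learning (RTRL) for a Class of Recurrent Neural Networks", arXiv:2501.08040.

7. Landau, I. D., "Unbiased Recursive Identification Using Model Reference Adaptive Techniques", *IEEE Trans. Automatic Control*, Vol. 21 (1976).

8. Rohrs, C. E., Valavani, L., Athans, M., and Stein, G., "Robustness of Continuous-Time Adaptive Control Algorithms in the Presence of Unmodeled Dynamics", *IEEE Trans. Automatic Control*, Vol. 30 (1985).

9. Sethares, W. A., Lawrence, D. A., Johnson, C. R., and Bitmead, R. R., "Parameter Drift in LMS Adaptive Filters", *IEEE Trans. Acoustics, Speech, and Signal Processing*, Vol. 34 (1986).

10. Zhang, Q., "Adaptive Observer for Multiple-Input-Multiple-Output (MIMO) Linear Time-Varying Systems", *IEEE Trans. Automatic Control*, Vol. 47 (2002).

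11. Hardt, M., Ma, T., and Recht, B., "Gradient Descent Learns Linear Dynamical Systems", *Journal of Machine Learning Research*, Vol. 19 (2018).

12. Boffi, N. M., and Slotine, J.-J. E., "Implicit Regularization and Momentum Algorithms in Nonlinearly Parameterized Adaptive Control and Prediction", arXiv:1912.13154.

13. Azulay, S., et al., "On the Implicit Bias of Initialization Shape: Beyond Infinitesimal Mirror Descent", *International Conference on Machine Learning* (2021).

14. Shamir, T., and Yomdin, Y., "Repeatability of Redundant Manipulators: Mathematical Solution of the Problem", *IEEE Trans. Automatic Control*, Vol. 33 (1988).

15. Kepler, T. B., and Kagan, M. L., "Geometric Phase Shifts under Adiabatic Parameter Changes in Classical Dissipative Systems", *Physical Review Letters*, Vol. 66 (1991).
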